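# Linear functional regression with a symmetric operator: root-n estimation and optimal design

Claude

*Autonomous unpublished manuscript*

**Summary**

We study the linear model with functional input and functional response, when the operator is symmetric and the experimenter chooses the inputs in the unit ball of $L^2$. The errors are independent and identically distributed with finite second moment. Their covariance operator is unknown, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. If $\sum j\sigma_j<\infty$ and the operator has smoothness greater than $1/2$, the whole operator can be estimated at rate $n^{-1/2}$ in operator norm, with a Gaussian limit and asymptotically exact confidence balls. The design consists of repeated observations and is selected from preliminary blank runs. For Gaussian errors the summability condition is necessary in the local minimax sense, even with sequential designs, and the exact local minimax constant is found. Without symmetry the root-$n$ rate is unattainable, in the same sense, for every nonzero Gaussian error.

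*Some key words:* Calibration; Central limit theorem; Functional regression; Minimax rate; Optimal design; Symmetric operators.

## 1. Introduction

### 1.1 Estimation of a regression operator: some background

Many experiments feed a chosen curve $x$ into a linear device and record a noisy version of the output $Tx$. Cuevas, Febrero and Fraiman (2002) proved that $T$ can then be consistently estimated in operator norm. In their design of repeated observations, each of $m$ inputs is used $k$ times and the mean responses are interpolated. For orthonormal inputs the stochastic error has order $\sqrt{m/k}$, so every new direction must be paid for with more replications. They leave open the best design and the best rate. Their calibration method depends on the unobserved estimation error, and their paper closes with a conjecture about an asymptotic distribution whose existence is not established.

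Later work, mostly for random designs, treats the problem as ill-posed and obtains nonparametric rates; see Hall and Horowitz (2007), Dette and Tang (2021) and Mollenhauer, Mücke and Sullivan (2022). Cardot, Mas and Sarda (2007) and Crambes and Mas (2013) showed that the usual regularized estimators cannot converge in distribution in the Hilbert norm of the parameter space. Minimax rates in Sobolev operator norms are given by Chen and Sanz-Alonso (2026b).

For calibration, Cuevas et al. assume that $T$ is symmetric, as is the case for Green's operators of self-adjoint equations. Least squares for symmetric matrices goes back at least to Larson (1966). Boullé, Halikias, Otto and Townsend (2024) study the role of the adjoint with noiseless data. The closest precedent is Chen and Sanz-Alonso (2026a), who use a symmetrization step to reduce variance. They treat self-adjoint elliptic pseudo-differential operators, which are nearly sparse in a wavelet basis, with Gaussian inputs and errors of known smoothness. Their upper bounds are parametric, up to logarithms, when the norm is weak enough.

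### 1.2 The aim of this paper

We determine what symmetry is worth when no sparsity is assumed and the error law is unknown. The answer depends on the error eigenvalues through
$$K_m=\sum_{j\le m}(2j-1)\sigma_j,\qquad K=\lim_m K_m .$$

(a) For $m\le n/(\log n)^{10}$, an $m$-dimensional section of $T$ can be estimated with error of order $\sqrt{K_m/n}$. Only a second moment of the i.i.d. errors is needed (Section 3).

(b) If $K<\infty$ and $T$ has smoothness greater than $1/2$, then $\sqrt n(\hat T_n-T)$ has a Gaussian limit in operator norm (Section 4).

(c) For Gaussian errors no design, even a sequential one, improves the order $\sqrt{K_m/n}$ on the section spanned by the first $m$ error eigenfunctions. Without symmetry the lower bound becomes $m\sqrt{\sigma_1/n}$. When $K<\infty$, repeated observations come arbitrarily close to the best local minimax constant (Section 5).

Brownian errors, used in the simulations of Cuevas et al., lie exactly on the border, with $K_m$ of order $\log m$. We know of no earlier criterion for root-$n$ estimation in this model. Section 6 draws a consequence for calibration.

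The mechanism is as follows. Let $\psi_j$ be the error eigenfunctions and use $\psi_j$ as input $n\gamma_j$ times. By symmetry, the coefficient $\langle T\psi_j,\psi_i\rangle$ is measured twice, with variances $\sigma_i/(n\gamma_j)$ and $\sigma_j/(n\gamma_i)$. The response is a function, so $\sigma_i\to0$, and one of the two measurements can be far better than the other. The main difficulty is to exploit this in almost $n$ directions, when the $\psi_j$ are unknown and the errors have heavy tails, without losing a logarithm in the rate.

## 2. The model and the design. Assumptions

### 2.1 The model

Let $H=L^2[0,1]$. We observe
$$Y_i=Tx_i+e_i,\qquad \|x_i\|\le1,\qquad i=1,\dots,n. \tag{1}$$
Unless otherwise stated we assume:

**(S)** $T:H\to H$ is compact and symmetric.

**(E)** The $e_i$ are i.i.d., with mean zero, $E\|e_i\|^2<\infty$ and covariance operator $\Sigma\neq0$.

Condition (E) drops the exponential moments of Cuevas et al., but adds the requirement of a common law.

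For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ the Hilbert–Schmidt norm. We write $(u\otimes v)x=\langle v,x\rangle u$, and $\circ$ denotes the entrywise product of matrices. The letters $C,c$ stand for positive absolute constants.

Fix an orthonormal basis $v_1,v_2,\dots$ of $H$. Let $P_m$ be the projection on $H_m=\mathrm{span}\{v_1,\dots,v_m\}$, with $P_0=0$. For a fixed radius $\rho>0$, the operators of smoothness $s$ form the class
$$\mathcal T_s=\{T:\ \|T-P_mTP_m\|\le\rho(m+1)^{-s}\text{ for all }m\ge0\}.$$
Its symmetric members form the class $\mathcal S_s$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, with orthonormal eigenfunctions $\psi_j$. Put
$$\tau_j=\sum_i\min(\sigma_i,\sigma_j)=j\sigma_j+\sum_{i>j}\sigma_i,\qquad\text{so that } K=\sum_j\tau_j. \tag{2}$$
When $K<\infty$ define, with $0/0=0$,
$$\kappa_j=\sum_i\min(\tau_i,\tau_j),\qquad \gamma_j^\circ=\frac{\tau_j/\sqrt{\kappa_j}}{\sum_i\tau_i/\sqrt{\kappa_i}}. \tag{3}$$
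Then $\kappa_1=K$ and $\kappa_j\downarrow0$. With $t_j=\sum_{i\ge j}\tau_i\le\kappa_j$ we have $\tau_j/\sqrt{\kappa_j}\le2(\sqrt{t_j}-\sqrt{t_{j+1}})$, and hence
$$\sum_{i\ge j}\tau_i/\sqrt{\kappa_i}\le2\Big(\sum_{i\ge j}\tau_i\Big)^{1/2}. \tag{4}$$
The sequence $\gamma^\circ_j$ is nonincreasing, because $\tau_j^2/\kappa_j=\tau_j/\sum_i\min(\tau_i/\tau_j,1)$. Together with (4) this gives
$$\tau_{j\vee d}/\gamma_j^\circ\le2\sqrt{K\kappa_d}\qquad\text{for all }d\ge1\text{ and all }j\text{ with }\sigma_j>0. \tag{5}$$

### 2.2 The design

The number of directions $m=m_n$ is subject to

**(D)** $1\le m\le n/(\log n)^{10}$.

Put $g=\lceil\log n\rceil$ and $\nu=\lfloor n/g\rfloor$. We take $n$ larger than an absolute constant $n_0$; in particular $m\le n/g^9$.

A *reading* at $x$ uses two observations $Y,Y'$, with inputs $x$ and $-x$. Its value is
$$P_m(Y-Y')/2=P_mTx+\epsilon .$$
The error $\epsilon$ has a symmetric law, with covariance $P_m\Sigma P_m/2$.

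*Blank runs.* Take $2\nu$ readings $\epsilon_1,\dots,\epsilon_{2\nu}$ at $x=0$. Define, on $H_m$,
$$\hat\Sigma_1=n^{-4}I+\frac1\nu\sum_{r\le\nu}\epsilon_r\otimes\epsilon_r,\qquad \hat\Sigma=n^{-4}I+\frac1\nu\sum_{r\le2\nu}\epsilon_r\otimes\epsilon_r. \tag{6}$$
Let $\hat\sigma_1\ge\dots\ge\hat\sigma_m>0$ be the eigenvalues of $\hat\Sigma$, with orthonormal eigenfunctions $\varphi_j$. Formulas (2) and (3), applied to these eigenvalues followed by zeros, define $\hat\tau_j,\hat K,\hat\kappa_j,\hat\gamma^\circ_j$.

*Repeated observations.* An *allocation* is a vector $\gamma$ of positive numbers with sum one. Choose an allocation of length $m$, which may depend on the blanks. At the input $\varphi_j$ take $k_j$ groups of $g$ readings, where
$$k_j=g^7+\Big\lfloor\frac{(1-6/g)\,n\gamma_j}{2g}\Big\rfloor\ \ge\ \frac{n\gamma_j}{4g}. \tag{7}$$
The total number of observations is $4\nu+2g\sum k_j\le n$. The blanks do not involve $T$, and given the blanks the design is fixed.

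## 3. A weighted estimator: rate of convergence

We first remove outliers. Define a norm on $H_m$ by
$$|y|^2=\frac1{g^2}\max\Big\{\frac{\langle\hat\Sigma_1^{-1}y,y\rangle}{m},\ \sum_{i\le m}\frac{\langle y,\varphi_i\rangle^2}{i\,\hat\sigma_i}\Big\}. \tag{8}$$
A reading is *accepted* if it lies within $|\cdot|$-distance 2 of more than half of the readings of its group, itself included. Majority rules of this kind come from Nemirovsky and Yudin (1983). The value of a group is the mean of its accepted readings, or of all its readings if none is accepted.

Let $\bar U_j$ be the average of the $k_j$ group values at $\varphi_j$, and put $Z_{ij}=\langle\bar U_j,\varphi_i\rangle$. The estimator is
$$\hat T_n=\sum_{i,j\le m}(c_{ij}Z_{ij}+c_{ji}Z_{ji})\,\varphi_i\otimes\varphi_j,\qquad c_{ij}=\frac{\gamma_j\hat\sigma_j}{\gamma_i\hat\sigma_i+\gamma_j\hat\sigma_j}. \tag{9}$$
These are inverse-variance weights. Since $c_{ij}+c_{ji}=1$, the difference $\hat T_n-P_mTP_m$ does not depend on the symmetric operator $T$.

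**Theorem 1.-** *Assume (S), (E), (D) and $n\ge n_0$. For every allocation and $1\le u\le\log n$,*
$$P\Big\{\|\hat T_n-P_mTP_m\|^2>\frac{Cu}{n}\max_{j\le m}\frac{\hat\tau_j}{\gamma_j}\Big\}\le e^{-u}+\frac4{\log n}. \tag{10}$$
*For $\gamma=\hat\gamma^\circ$ the maximum is at most $2\hat K$. Moreover,*
$$E\hat K\le K_m+n^{-2}. \tag{11}$$

We need a lemma on matrices with unequal variances. For independent Gaussian entries, general results of this kind are due to Latała, van Handel and Youssef (2018). Our entries will be dependent.

Given $u\ge1$, consider the following property of a random $m\times m$ matrix $X$. For every $p\le m$ and every nonrandom $B$ with $|B_{ij}|\le1$ that vanishes outside the leading $p\times p$ corner,
$$P\{\|B\circ X\|>C\sqrt{up}\}\le e^{-u}/(4p). \tag{12}$$
A matrix of independent standard normal variables satisfies (12) for all $u\ge1$. Indeed, $E\|B\circ X\|\le2\sqrt p$, and this mean is exceeded by $t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).

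**Lemma 1.-** *Let $X$ satisfy (12). Take numbers $\sigma_1\ge\dots\ge\sigma_m>0$, with $\tau_j$ as in (2), numbers $\gamma_j>0$, and an integer $1\le d\le m$. Let $\Lambda$ be a nonrandom matrix such that $\Lambda_{ij}^2\le4\sigma_{i\vee j}/\gamma_{i\wedge j}$, and $\Lambda_{ij}=0$ when $i\vee j<d$. Then, with probability at least $1-e^{-u}$,*
$$\|\Lambda\circ X\|^2\le Cu\max_j\tau_{j\vee d}/\gamma_j .$$

*Proof:* Let $L$ be the part of $\Lambda\circ X$ with $i\ge j$. For $2^r\le m$ put
$$\delta_{rj}=2(\sigma_{2^r\vee j\vee d}/\gamma_j)^{1/2}\,1\{j\vee d<2^{r+1}\}.$$
The rows $2^r\le i<2^{r+1}$ of $L$ form a matrix $(B_r\circ X)\,\mathrm{diag}_j(\delta_{rj})$, where $B_r$ is as in (12) with $p=\min(m,2^{r+1})\ge 2^r$. Outside an event of probability at most $e^{-u}/2$ we therefore have, for all $x$,
$$\|Lx\|^2\le Cu\sum_jx_j^2\sum_r2^r\delta_{rj}^2 .$$
For $l=j\vee d$,
$$\sum_{r:\,2^{r+1}>l}2^r\sigma_{2^r\vee l}\le3l\sigma_l+2\sum_{i>l}\sigma_i\le3\tau_l .$$
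Here the first two terms are bounded by $l\sigma_l$ and $2l\sigma_l$, and each later one by $2\sum_{2^{r-1}<i\le2^r}\sigma_i$. This proves the bound for $L$. The hypotheses are invariant under transposition, so the same argument covers the part with $i<j$. ∎

*Proof of Theorem 1:*

*Step 1: the blanks.* Let $\epsilon$ be a new reading error, and write $P_*,E_*$ for conditioning on the blanks. We claim that, with probability at least $1-3/g$,
$$P_*\{|\epsilon|>1\}\le3/g\qquad\text{and}\qquad E_*\big(\epsilon\otimes\epsilon\,1\{|\epsilon|\le3\}\big)\le2\hat\Sigma. \tag{13}$$

We start with a leave-one-out argument, as in Cohen et al. (2015). Put $\epsilon_0=\epsilon$ and
$$h_r=\langle(\nu\hat\Sigma_1+\epsilon\otimes\epsilon)^{-1}\epsilon_r,\epsilon_r\rangle,\qquad0\le r\le\nu.$$
These variables are exchangeable and their sum is at most $m$, so $Eh_0\le m/\nu$. Also $h_0=q/(1+q)$ with $q=\langle\hat\Sigma_1^{-1}\epsilon,\epsilon\rangle/\nu$. Since $g^2m\le\nu$, Markov's inequality gives $P\{\nu q>g^2m\}\le2/g^2$. Hence $P_*\{\nu q>g^2m\}\le1/g$ with probability at least $1-2/g$.

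Now let
$$F=\{y:\langle\hat\Sigma_1^{-1}y,y\rangle\le9g^2m\},\qquad A=\hat\Sigma_1+E_*\big(\epsilon\otimes\epsilon\,1_F(\epsilon)\big).$$
Both depend only on the first $\nu$ blanks. We use the matrix Chernoff inequality (Tropp 2012):

*If independent positive semidefinite $m\times m$ matrices have norms at most $R$ and their means add up to $I$, then their sum is at least $I/2$ with probability at least $1-me^{-1/(8R)}$.*

Apply it, given the first $\nu$ blanks, to
$$\nu^{-1}A^{-1/2}\big(\hat\Sigma_1+\epsilon_r\otimes\epsilon_r1_F(\epsilon_r)\big)A^{-1/2},\qquad\nu<r\le2\nu .$$
We may take $R=10g^2m/\nu\le20g^{-6}$. It follows that $A\le2\hat\Sigma$ with probability at least $1-1/g$. This gives the second part of (13), because $|y|\le3$ implies $y\in F$. It also gives
$$E_*\Big(1_F(\epsilon)\sum_i\frac{\langle\epsilon,\varphi_i\rangle^2}{i\hat\sigma_i}\Big)\le2(1+\log m)\le2g .$$
Thus $P_*\{|\epsilon|>1\}\le1/g+2g/g^2$, and the claim is proved. From now on we fix blanks satisfying (13).

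*Step 2: one group.* Let $\epsilon_1,\dots,\epsilon_g$ now denote the errors of a group. Call $\epsilon_r$ *large* if $|\epsilon_r|>1$, and *small* otherwise. Let $b$ be the number of large errors and $\eta$ the sum of the small ones. By (13), $E_*(b\mid\epsilon_r)\le4$ and $E_*b^2\le12$.

Call the group *regular* if $b<g/2$. A group fails to be regular with probability at most $2^g(3/g)^{g/2}\le n^{-2}$. So all groups are regular with probability at least $1-1/n$.

In a regular group every reading with a small error is accepted. Every accepted reading is within distance 2 of one of these, so its error satisfies $|\epsilon_r|\le3$. Let $\zeta$ be the error of the group value if the group is regular, and zero otherwise. It is an odd function of $(\epsilon_1,\dots,\epsilon_g)$. For $v\in H_m$,
$$\langle\zeta,v\rangle^2\le\frac8{g^2}\Big(\langle\eta,v\rangle^2+b\sum_r\langle\epsilon_r,v\rangle^21\{1<|\epsilon_r|\le3\}\Big).$$
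The vector $\eta$ is a sum of independent symmetric terms. Using (13) and $E_*(b\mid\epsilon_r)\le4$, we get
$$E_*\zeta=0,\qquad|\zeta|\le3,\qquad E_*(\zeta\otimes\zeta)\le64\,\hat\Sigma/g. \tag{14}$$

*Step 3: the error matrix.* Let $\zeta_{jh}$ belong to the $h$-th group at $\varphi_j$, and put
$$X_{ij}=\Big(\frac g{k_j\hat\sigma_i}\Big)^{1/2}\sum_{h\le k_j}\langle\zeta_{jh},\varphi_i\rangle,\qquad\Lambda_{ij}=c_{ij}\Big(\frac{n\hat\sigma_i}{gk_j}\Big)^{1/2}.$$
When all groups are regular we have, in the basis $(\varphi_j)$,
$$\sqrt n(\hat T_n-P_mTP_m)=\Lambda\circ X+(\Lambda\circ X)^t. \tag{15}$$
By (7) and the inequality $c_{ij}^2\le\min\{1,\gamma_j\hat\sigma_j/(\gamma_i\hat\sigma_i)\}$,
$$\Lambda_{ij}^2\le4\min(\hat\sigma_i/\gamma_j,\ \hat\sigma_j/\gamma_i).$$
So (10) follows from Lemma 1 with $d=1$, once (12) is checked. We use the following result (Brailovskaya and van Handel 2024, Corollary 2.6 of the arXiv version):

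*Let $\Xi$ be a sum of independent centered self-adjoint matrices of order $l$, each of norm at most $R$. Let $\Xi'$ be the centered Gaussian matrix with the same covariances. Suppose that $\|E\Xi^2\|\le w^2$ and that $E|\langle x,\Xi y\rangle|^2\le w_*^2$ for all unit vectors $x,y$. Then, for $t\ge0$, with probability at least $1-le^{-t}$,*
$$\|\Xi\|\le E\|\Xi'\|+C\big(w_*t^{1/2}+R^{1/3}w^{2/3}t^{2/3}+Rt\big).$$

Let $\Xi$ be the symmetric matrix of order $2p$ with zero diagonal blocks and off-diagonal blocks $B\circ X$ and its transpose. There is one summand for each group. By (14), the columns of $B\circ X$ are independent and centered, with covariances at most $64I$. Hence we may take $w_*=8$ and $w=8\sqrt p$. Comparison with a matrix of independent $N(0,64)$ entries gives $E\|\Xi'\|\le16\sqrt p$.

By (8) and (14), $\sum_{i\le p}\langle\zeta,\varphi_i\rangle^2/\hat\sigma_i\le9g^2p$. Since $k_j\ge g^7$, we may take $R=3\sqrt p/g^2$. Choose $t=u+\log(8p^2)$. Then $t\le4g$ and $t\le Cup$, so the displayed bound is at most $C\sqrt{up}$. This proves (12), and hence (10).

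The bound $2\hat K$ is (5) with $d=1$. Finally, by Ky Fan's principle, $\hat K$ is the minimum of $\sum_j(2j-1)\langle\hat\Sigma u_j,u_j\rangle$ over the orthonormal bases $(u_j)$ of $H_m$. Evaluate this sum at the ordered eigenbasis of $P_m\Sigma P_m$, whose $j$-th eigenvalue is at most $\sigma_j$. Taking expectations gives (11). ∎

**Remark 1.-** With equal allocation and $k=n/m$, the bound (10) has order $(\mathrm{tr}\,\hat\Sigma/k)^{1/2}$. The factor $\sqrt m$ of the interpolating estimator has disappeared, whatever $\Sigma$ is.

**Remark 2.-** If $\Sigma$ is known, take $\hat\Sigma=\hat\Sigma_1=P_m\Sigma P_m+n^{-4}I$. Then (13) follows from Markov's inequality, and the design is nonrandom. If the errors are also Gaussian, no pairs or groups are needed. Plain means of $\lceil n\gamma_j/2\rceil$ responses give (10), without its last term, for all $m\le n/2$, by Lemma 1. We have not tried to reduce $n_0$, which is very large, or the exponent in (D).

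## 4. The asymptotic distribution

Let $W$ be an infinite symmetric matrix whose entries on and above the diagonal are independent centered normal variables, with variance 1 off the diagonal and 2 on it. For positive $\sigma_j,\gamma_j$, $j\le d$, put
$$G_d(\sigma,\gamma)=(\omega_{ij}W_{ij})_{i,j\le d},\qquad\omega_{ij}^2=\Big(\frac{\gamma_j}{\sigma_i}+\frac{\gamma_i}{\sigma_j}\Big)^{-1}. \tag{16}$$

**Theorem 2.-** *Assume (S), (E), (D), $K<\infty$ and $m\to\infty$. Use the allocation $\hat\gamma^\circ$.*

*(i) The operators with matrices $G_d(\sigma,\gamma^\circ)$ in the system $(\psi_j)$ converge in probability, in operator norm, as $d$ increases to the rank of $\Sigma$. The limit $G$ is a compact Gaussian operator with $E\|G\|\le C\sqrt K$.*

*(ii) If $\sqrt n\|T-P_mTP_m\|\to0$, then $\sqrt n(\hat T_n-T)$ converges in distribution to $G$ in the space of compact operators with the operator norm.*

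*(iii) Let $0<\beta<1$, and let $\hat q$ be the $(1-\beta)$-quantile of $\|G_m(\hat\sigma,\hat\gamma^\circ)\|$ given the blanks. Under the condition in (ii),*
$$P\{\|\hat T_n-T\|\le\hat q/\sqrt n\}\to1-\beta .$$

*With $m=\lfloor n/(\log n)^{10}\rfloor$, statements (ii) and (iii) hold uniformly over $\mathcal S_s$ for every $s>1/2$.*

*Proof:* Write $W=(X+X^t)/\sqrt2$, with independent standard normal $X_{ij}$. Lemma 1 and (5) give $E\|G_d\|\le C\sqrt K$ and, for $d'>d$,
$$E\|G_{d'}-G_d\|\le C(K\kappa_{d+1})^{1/4}.$$
This proves (i).

For later use, in Steps 1 to 3 we allow any allocation with $\gamma_j\ge\alpha\hat\gamma_j^\circ$ for all $j$, where $0<\alpha\le1$ is fixed.

*Step 1: convergence of the design.* Extend $\hat\Sigma$ by zero outside $H_m$. By the law of large numbers in the space of trace class operators, $\hat\Sigma\to\Sigma$ in trace norm, in probability. So $\hat\sigma_j\to\sigma_j$ and $\hat\tau_j\to\tau_j$ for each $j$. Dominated convergence gives $E\sum_j(\tau_j-\hat\tau_j)_+\to0$, while (11) gives $E\sum_j\hat\tau_j\le\sum_j\tau_j+o(1)$. Thus $E\sum_j|\hat\tau_j-\tau_j|\to0$. Using (4) for the tail of the denominator in (3), we get
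$$\hat K\to K,\qquad\hat\kappa_j\to\kappa_j,\qquad\hat\gamma_j^\circ\to\gamma_j^\circ\qquad\text{in probability.}$$
By passing to subsequences, we may suppose that all these limits hold almost surely and that (13) holds eventually. We condition on such a sequence of blanks. We may also replace the normalized error by the right side of (15).

*Step 2: the remainder.* Fix $d$ with $\sigma_d>\sigma_{d+1}$. Let $R_{nd}$ be the matrix (15) with its leading $d\times d$ corner set to zero. Apply Lemma 1 and (5) with $d+1$ in place of $d$, and integrate over $1\le u\le\log n$. For every $M>0$ this gives
$$\limsup_nE_*\min(M,\|R_{nd}\|)\le\Delta_d:=C\alpha^{-1/2}(K\kappa_{d+1})^{1/4}. \tag{17}$$
The same bound holds, without truncation at $M$, for the corresponding part of $G_m(\hat\sigma,\gamma)$. We can choose $d$ so that $\Delta_d$ is arbitrarily small. If $\Sigma$ has finite rank $d$, then $\Delta_d=0$.

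*Step 3: the corner.* Take any subsequence. Since $\varphi_j=\hat\Sigma\varphi_j/\hat\sigma_j$ and $\Sigma$ is compact, there is a further subsequence along which, for $j\le d$,
$$\varphi_j\to\psi_j',\qquad\gamma_j\to\gamma_j^*>0 .$$
The $\psi_j'$ are orthonormal and $\Sigma\psi'_j=\sigma_j\psi'_j$.

We show that the removal of outliers is negligible. Let $\bar\epsilon$ be the plain mean error of a group. In a regular group, the reciprocal of the number of accepted readings differs from $1/g$ by at most $2b/g^2$. In any other group, $1/g\le2b/g^2$. In both cases,
$$\|\zeta-\bar\epsilon\|\le\frac{2b}{g^2}\|\eta\|+\frac3g\sum_r\|\epsilon_r\|1\{|\epsilon_r|>1\}.$$
Cross terms vanish by sign symmetry, so $E_*(b^2\|\eta\|^2)\le12gE\|\epsilon\|^2$. Therefore
$$gE_*\|\zeta-\bar\epsilon\|^2\le Cg^{-2}E\|\epsilon\|^2+CE_*\big(\|\epsilon\|^21\{|\epsilon|>1\}\big)\to0 .$$
The last term tends to zero because $\|\epsilon\|\le\|e-e'\|/2$, for two independent errors $e,e'$, and the event has probability at most $3/g$.

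The differences $\zeta_{jh}-\bar\epsilon_{jh}$ are independent and centered. So for $j\le d$ we may replace $\bar U_j$ by the plain mean of its readings, at a cost $o_P(n^{-1/2})$. Since $2gk_j/n\to\gamma_j^*$, the central limit theorem in $H$ shows that
$$\sqrt n\,(Z_{ij}-\langle T\varphi_j,\varphi_i\rangle),\qquad i,j\le d,$$
converge jointly to independent $N(0,\sigma_i/\gamma_j^*)$ variables. Applying the weights (9), we see that the corner of (15) converges in law to $G_d(\sigma,\gamma^*)$.

*Step 4: conclusion.* For the allocation $\hat\gamma^\circ$ we have $\gamma^*=\gamma^\circ$. The number $\gamma_j^\circ$ depends on $j$ only through $\sigma_j$, and the law of $W$ is invariant under orthogonal conjugation. Since $\sigma_d>\sigma_{d+1}$, the law of the operator with matrix $G_d(\sigma,\gamma^\circ)$ in the system $(\psi'_j)$ is therefore the same for every choice of eigenfunctions. Statement (ii) follows from Step 3, (17) and (i), by letting $\Delta_d\to0$.

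The same argument shows that the conditional law of $\|G_m(\hat\sigma,\hat\gamma^\circ)\|$ converges in probability to the law of $\|G\|$. The distribution function of $\|G\|$ is log-concave and positive on $(0,\infty)$ and vanishes at zero, so it is continuous. Pólya's theorem now gives (iii).

Uniformity holds because $\hat T_n-P_mTP_m$ does not depend on $T$, and $\sqrt n\,m^{-s}\to0$. ∎

**Remark 3.-** The procedure uses neither $s$ nor $\rho$. Multiplying the errors by a positive constant leaves $\gamma^\circ$ unchanged and multiplies $G$ by that constant. This is the behaviour that Cuevas et al. conjectured for their own estimator.

## 5. Optimality

### 5.1 Lower bounds and rates

A *procedure* is an estimator $\tilde T$ together with a rule for choosing inputs in the unit ball. Each input may depend on the previous responses and on independent randomization. The procedure may use $\Sigma$. Let $\mathcal V_m$ be the set of symmetric operators $\sum_{i,j\le m}h_{ij}\,\psi_i\otimes\psi_j$.

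**Theorem 3.-** *Let the errors in (E) be Gaussian. Fix $n,m\ge1$, a bounded operator $T_0$ and a procedure.*

*(i) Put $\delta=\sqrt{K_m/n}$. There is $D\in\mathcal V_m$ with $\|D\|\le5\delta$ such that, when $T=T_0+D$,*
$$P\{\|\tilde T-T\|\ge c\delta\}\ge1/2 .$$

*(ii) The same holds with $\delta=m\sqrt{\sigma_1/n}$ and a not necessarily symmetric $D=\psi_1\otimes\theta$, $\theta\in H_m$.*

*Proof:* Put $S=\sum_ix_i\otimes x_i$, so that $\mathrm{tr}\,S\le n$. Let $D$ range over a finite-dimensional space of operators with values in the span of finitely many $\psi_j$ with $\sigma_j>0$. The rule for choosing inputs does not involve $D$. Hence the log-likelihood ratio against $T_0$ is a linear function of $D$ minus $J_S(D)/2$, where
$$J_S(D)=\sum_i\|\Sigma^{-1/2}Dx_i\|^2=\mathrm{tr}(\Sigma^{-1}DSD^*). \tag{18}$$
A Gaussian prior thus gives a Gaussian posterior, whose precision form is that of the prior plus $J_S$. We also use the inequality of Anderson (1955): *a centered Gaussian law gives a symmetric convex set at least as much mass as any translate of that set.*

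(i) We may assume $\sigma_m>0$, since reducing $m$ to the rank of $\Sigma$ does not change $K_m$. Consider those blocks $\{2^l,\dots,2^{l+1}-1\}$, $l\ge0$, that lie in $\{1,\dots,m\}$. Let $V_l$ be the span of the corresponding $\psi_j$, and put $a_l=\sigma_{2^{l+1}-1}$. The sum of $2j-1$ over the $l$-th block is at most $3\cdot4^l$. For $l\ge1$ the eigenvalues of that block are at most $a_{l-1}$. Both facts also hold for an incomplete last block. Hence
$$K_m\le13\sum_l4^la_l .$$

Let $D=\sum_lD_l$ have independent components, where $D_l$ acts on $V_l$ with matrix $\delta2^{-l/2}(X+X^t)/2$ and $X$ is standard normal. The prior precision is $\sum_l2^l\|D_l\|_2^2/\delta^2$, and
$$P\{\|D\|>5\delta\}\le\sum_l\exp(-9\cdot2^l/2)<0.02 .$$

Fix the data. For some $l$, the compression of $S$ to $V_l$ has trace at most $13n4^la_l/K_m$. So $V_l$ has a subspace $U$, of dimension $p\ge2^l/2$, on which
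$$\langle Sx,x\rangle\le26\cdot2^la_l\|x\|^2/\delta^2 .$$
For symmetric $h=P_UhP_U$, the posterior precision is therefore at most $27\cdot2^l\|h\|_2^2/\delta^2\le54p\|h\|_2^2/\delta^2$. Thus the posterior covariance of $P_UDP_U$ is at least $\delta^2/(54p)$ times the identity. In other words, $P_UDP_U$ is distributed as $\delta(54p)^{-1/2}(X+X^t)/2$ plus an independent term, with $X$ of order $p$.

Apply Anderson's inequality, and bound the norm of $(X+X^t)/2$ from below by that of its first column. The posterior probability of $\|\tilde T-T\|<c\delta$ is then at most
$$P\{\chi_p^2<108c^2p\}\le(108ec^2)^{p/2}\le0.4$$
for small enough $c$. Under the prior, the event $\{\|\tilde T-T\|\ge c\delta,\ \|D\|\le5\delta\}$ has probability greater than $1/2$. This proves (i).

(ii) Take $\theta\sim N(0,\delta^2I/m)$ on $H_m$, so that $P\{\|\theta\|>5\delta\}\le0.04$. On a subspace of dimension at least $m/2$ we have $\langle Sx,x\rangle\le2n\|x\|^2/m$. There the posterior precision is at most $m/\delta^2+2n/(m\sigma_1)=3m/\delta^2$. We conclude as in (i). ∎

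If $K=\infty$, part (i) shows that the local minimax error, multiplied by $\sqrt n$, is unbounded as $m$ grows. Part (ii) shows the same for every $\Sigma\neq0$ when symmetry is not assumed. The global rates follow as well.

**Corollary 1.-** *Let the errors be Gaussian with $\Sigma v_j=\sigma_jv_j$, and let $s>1/2$. Let $m^*$ be the largest $m$ with $10\sqrt{K_m/n}\le\rho m^{-s}$. Among all procedures, the minimax rate in probability is $\sqrt{K_{m^*}/n}$ over $\mathcal S_s$, and $n^{-s/(2s+2)}$ over $\mathcal T_s$. In particular, the rate over $\mathcal S_s$ is $n^{-1/2}$ if and only if $\sum j\sigma_j<\infty$. The upper bounds hold for any basis and any error law satisfying (E).*

*Proof:* If $D=P_mDP_m$ and $2\|D\|\le\rho m^{-s}$, then $D\in\mathcal T_s$. So Theorem 3 with $T_0=0$ gives both lower bounds, on taking $m=m^*$ in (i) and a small multiple of $n^{1/(2s+2)}$ in (ii).

Since $m^*=O(n^{1/(2s)})$, Theorem 1 applies with $m=m^*$. As $K_{m+1}\le4K_m$, the bias is at most $\rho(m^*+1)^{-s}\le20\sqrt{K_{m^*}/n}$.

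Over $\mathcal T_s$, use the estimator of Cuevas et al. with each of $v_1,\dots,v_m$ repeated $\lfloor n/m\rfloor$ times. Its bias is $O(m^{-s})$, and its stochastic error is $O_P(m/\sqrt n)$ in Hilbert–Schmidt norm. Balancing the two terms gives the rate. ∎

For $\sigma_j\asymp j^{-a}$ the rates are as follows.

| | $1<a<2$ | $a=2$ (Brownian errors) | $a>2$ |
|---|---|---|---|
| Symmetric $T$ | $n^{-s/(2s+2-a)}$ | $\sqrt{(\log n)/n}$ | $n^{-1/2}$ |
| General $T$ | $n^{-s/(2s+2)}$ | $n^{-s/(2s+2)}$ | $n^{-s/(2s+2)}$ |

Table 1: Minimax rates in operator norm under the assumptions of Corollary 1

**Remark 4.-** For nonrandom designs the smoothness threshold $1/2$ cannot be lowered. Some unit vector $v\in H_{n+1}$ is orthogonal to all the inputs, and the operators $\pm(\rho/2)(n+1)^{-s}v\otimes v\in\mathcal S_s$ cannot be distinguished.

### 5.2 The exact constant

Define
$$f_d(\sigma,\gamma)=E\|G_d(\sigma,\gamma)\|,\qquad r_d=\min_\gamma f_d(\sigma,\gamma),\qquad r(\Sigma)=\sup_{d:\,\sigma_d>0}r_d .$$
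The minimum is over allocations of length $d$. It is attained, because $f_d$ is continuous and tends to infinity as any $\gamma_j\to0$. By Theorem 2(i), $r(\Sigma)\le C\sqrt K$. Write $\ell_M(D)=\min(M,\sqrt n\|D\|)$.

**Theorem 4.-** *Assume (E) and $K<\infty$.*

*(i) Let the errors be Gaussian and let $r'<r(\Sigma)$. There are $d$ and $M$ such that, for all $n$, all $T_0$ and every procedure,*
$$\sup_{D\in\mathcal V_d,\ \|D\|\le M/\sqrt n}E_{T_0+D}\,\ell_M(\tilde T-T_0-D)\ge r'.$$

*(ii) Assume (S), (D) and $m\to\infty$, and fix $0<\alpha<1$. Let $\gamma$ minimize $f_m(\hat\sigma,\cdot)$ among the allocations with $\gamma\ge\alpha\hat\gamma^\circ$. Then, for any error law as above and every $M$,*
$$\limsup_nE\,\ell_M(\hat T_n-P_mTP_m)\le r(\Sigma)/\sqrt{1-\alpha}.$$

If $\sqrt n\|T_0-P_mT_0P_m\|\to0$, the bias is uniformly $o(n^{-1/2})$ on the neighbourhoods in (i), since $P_m\psi_j\to\psi_j$. So, for Gaussian errors, $r(\Sigma)$ is the exact local asymptotic minimax constant at every such symmetric $T_0$, over all designs and estimators.

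*Proof:* (i) For a positive definite form $Q$ on $\mathcal V_d$, let $\xi_Q$ be centered Gaussian with precision $Q$, and put $f(Q)=E\|\xi_Q\|$. We claim that
$$f\big((Q+Q')/2\big)\le\big(f(Q)+f(Q')\big)/2. \tag{19}$$
Take a basis $(h_k)$ that diagonalizes both forms, with values $q_k$ and $q_k'$. Realize
$$\xi_Q=\sum_kq_k^{-1/2}z_kh_k,\qquad\xi_{Q'}=\sum_k(q_k')^{-1/2}z_kh_k$$
with the same standard normal variables $z_k$. By convexity of $q\mapsto q^{-1/2}$, the covariance of $(\xi_Q+\xi_{Q'})/2$ dominates that of $\xi_{(Q+Q')/2}$. Jensen's inequality and the triangle inequality give (19).

Let $\Gamma$ be positive definite on $\mathrm{span}\{\psi_1,\dots,\psi_d\}$, and let $J_\Gamma$ be as in (18). If $O$ changes the sign of one $\psi_j$, then $J_{O\Gamma O}(h)=J_\Gamma(OhO)$, so $f(J_{O\Gamma O})=f(J_\Gamma)$. Applying (19) for each $j$ in turn removes the off-diagonal entries of $\Gamma$. For diagonal $\Gamma$, the law of $\xi_{J_\Gamma}$ is (16). Hence
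$$f(J_\Gamma)\ge f(J_{\mathrm{diag}\,\Gamma})\ge r_d/\sqrt{\mathrm{tr}\,\Gamma}.$$

Fix $\mu>0$ and give $\xi=\sqrt nD$ the centered Gaussian prior with precision $J_{\mu I/d}$. The posterior precision is $J_\Gamma$, where $\Gamma$ is $\mu I/d$ plus the compression of $S/n$. Thus $\mathrm{tr}\,\Gamma\le1+\mu$, and the posterior covariance is dominated by the prior covariance. By Anderson's inequality, the posterior expected loss is at least
$$r_d/\sqrt{1+\mu}-E(\|\xi\|-M)_+ .$$
The supremum in (i) is at least this quantity minus $MP\{\|\xi\|>M\}$. Choose $d$ with $r_d>r'$, then $\mu$ small, then $M$ large.

(ii) We use Steps 1 to 3 of the proof of Theorem 2. Fix $d$ as there and let $\gamma^{(d)}$ attain $r_d$. Extend it by zeros. The allocation $\gamma'=(1-\alpha)\gamma^{(d)}+\alpha\hat\gamma^\circ$ is admissible. Since $f_d$ decreases in each $\gamma_j$, the Gaussian version of (17) gives
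$$f_d(\hat\sigma,\gamma)\le f_m(\hat\sigma,\gamma)\le f_m(\hat\sigma,\gamma')\le r_d/\sqrt{1-\alpha}+\Delta_d+o(1).$$
So every limit $G_d(\sigma,\gamma^*)$ found in Step 3 has mean norm at most $r_d/\sqrt{1-\alpha}+\Delta_d$. By (17) and the boundedness of the loss, the upper limit in (ii) is at most $r(\Sigma)/\sqrt{1-\alpha}+2\Delta_d$. Let $\Delta_d\to0$. ∎

**Remark 5.-** By (19), the allocation in (ii) solves a convex problem. Averaging over symmetries is a classical device in optimal design (Kiefer 1959), and design criteria given by Gaussian suprema appear in Katz-Samuels, Jain, Karnin and Jamieson (2020).

## 6. An application to calibration

Under the hypotheses of Theorem 2(iii), with probability tending to $1-\beta$,
$$\|\hat T_nx-Tx\|\le\hat q\,\|x\|/\sqrt n\qquad\text{for all }x\in H .$$
This is a functional version of the simultaneous band on which Scheffé (1973) based the repeated use of one calibration experiment.

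Suppose now that $T$ is also positive and injective. Let $\bar Y_N=Tx_0+\bar e_N$ be the mean of $N$ new responses at an unknown input $x_0$. Cuevas et al. estimate $x_0$ by $\hat x=(\hat T_n+\lambda I)^{-1}\bar Y_N$, under a condition on $\lambda$ that involves the unobserved $\|\hat T_n-T\|$. A standard perturbation bound now gives an explicit condition.

**Corollary 2.-** *Assume the hypotheses of Theorem 2(ii), with $T$ positive and injective. If $\lambda\to0^+$ and $\lambda^2\min(n,N)\to\infty$, then $\hat x\to x_0$ in probability.*

*Proof:* Put $x_\lambda=(T+\lambda I)^{-1}Tx_0$. By the spectral theorem, $\|x_\lambda\|\le\|x_0\|$ and $x_\lambda\to x_0$. With probability tending to one, $\|\hat T_n-T\|\le\lambda/2$, and then $\|(\hat T_n+\lambda I)^{-1}\|\le2/\lambda$. Finally,
$$(\hat T_n+\lambda I)(\hat x-x_\lambda)=\bar e_N+(T-\hat T_n)x_\lambda=O_P(N^{-1/2}+n^{-1/2}).\qquad∎$$
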